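# Exact step-size regions for composite schemes over equilibrium problems and variational inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ and $B$ be $\alpha$- and $\beta$-inverse strongly monotone mappings on a Hilbert space. Yao, Kang, Cho and Liou used the composite mapping

$$T=J_{R,\lambda}(I-\lambda A)S_\mu(I-\mu B),\qquad 0<\lambda<2\alpha,\quad 0<\mu<2\beta,$$

to solve a strongly monotone variational inequality over the common solutions of an equilibrium problem and a variational inclusion. We determine how far these step sizes can be enlarged. Their implicit scheme is well defined for small parameters and converges to the solution, for all admissible data, if and only if

$$\frac{\lambda}{\alpha}+\frac{\mu}{\beta}\le 4\quad\text{and}\quad(\lambda,\mu)\ne(2\alpha,2\beta).$$

In their explicit scheme, we allow $T$ to be replaced by any fixed finite formula built from evaluations of $T$ and affine combinations, possibly with finite memory. A formula that converges for all admissible data exists if and only if $\lambda/\alpha+\mu/\beta<4$. Without memory, the least number of evaluations per step is $\kappa^{1+o(1)}$ as $\kappa\to\infty$, where $\kappa$ is an explicit function of the step sizes.

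**MSC:** 47H05; 47H09; 47J25; 65K15

**Keywords:** variational inequality; equilibrium problem; variational inclusion; composite scheme; step size; lower bound

## 1 Introduction

Let $\Omega\neq\emptyset$ be the set of common solutions of an equilibrium problem and a variational inclusion in a real Hilbert space $H$. Let $G=F-\gamma f$ be strongly monotone and Lipschitz continuous. The problem is to find $\tilde x\in\Omega$ with

$$\langle G\tilde x,y-\tilde x\rangle\ge0,\quad\forall y\in\Omega.\tag{1.1}$$

Yao, Kang, Cho and Liou [1] studied the schemes

$$x_t=(I-tG)Tx_t\tag{1.2}$$

and

$$x_{n+1}=(I-\alpha_nG)Tx_n,\tag{1.3}$$

which belong to the line of work in [2–5]. In terms of the normalized step sizes

$$a=\frac{\lambda}{2\alpha},\qquad b=\frac{\mu}{2\beta},$$

their convergence theorems assume $a<1$ and $b<1$, so that every factor of $T$ is nonexpansive.

The largest region that we know from earlier work comes from the composition rules of Bartz, Dao and Phan [6] and of Giselsson and Moursi [7]; see also Cegielski [8]. These rules show that a relaxation of $T$ is nonexpansive when $a,b<2$ and $(2-a)(2-b)>1$. The opposite regime, in which a resolvent parameter vanishes, is treated for a related iteration in [9].

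We find the exact limits of both schemes. The table gives the necessary and sufficient condition for convergence for all admissible data. The first two rows follow from known theorems and our examples (Remark 3.14). The last two are our main results.

| Scheme | Exact region, for $a,b>0$ |
|---|---|
| (1.3) | $a,b\le1$ and $(a,b)\ne(1,1)$ |
| (1.3) with a suitable relaxation of $T$ | $a,b<2$ and $(2-a)(2-b)>1$ |
| (1.3) with a suitable fixed finite formula in $T$ | $a+b<2$ |
| (1.2), for small $t$ | $a+b\le2$ and $(a,b)\ne(1,1)$ |

For example, when $\lambda=3\alpha$ and $\mu=\beta$, the implicit scheme always converges, but every fixed explicit formula fails on a linear problem in the plane. For $a+b<2$, put

$$\kappa=\max\Big\{0,\frac{(a-1)(1-b)}{2-a-b}\Big\}.\tag{1.4}$$

We prove that a formula without memory needs more than $\kappa$ evaluations of $T$ per step, and that $C_\varepsilon(1+\kappa)^{1+\varepsilon}$ evaluations suffice for every $\varepsilon>0$.

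When $a+b<2$, a computation from [6, 7] shows that $I-T$ is cohypomonotone, a class whose resolvents are studied in [10]. However, the product of its modulus and its Lipschitz constant can be arbitrarily large, whereas the explicit methods of [11, 12] require this product to be less than one. On the line $a+b=2$, away from $(1,1)$, no modulus is valid for all data. Our main tool is an inequality with exponent $4/3$ that holds on the whole closed triangle.

The idea of tracking lengths and angles of increments comes from scaled relative graphs [13, 14]. It is combined with a continuation argument in [15].

## 2 Preliminaries

Let $\varphi:H\to\mathbb R$ be convex and lower semicontinuous. As in [1], the bifunction $\Theta:H\times H\to\mathbb R$ has the following properties:

- (H1) $\Theta(x,x)=0$;
- (H2) $\Theta(x,y)+\Theta(y,x)\le0$;
- (H3) $\Theta(\cdot,y)$ is weakly upper semicontinuous;
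- (H4) $\Theta(x,\cdot)$ is convex and lower semicontinuous;
- (H5) given $x$ and $\mu>0$, there is $y$ such that $\Theta(z,y)+\varphi(y)-\varphi(z)+\mu^{-1}\langle y-z,z-x\rangle<0$ for all $z$ outside a bounded set.

We write $S_\mu x$ for the point $z$ at which the expression in (H5) is nonnegative for every $y\in H$. Let $R$ be maximal monotone and put $J_{R,\lambda}=(I+\lambda R)^{-1}$. Let $A,B:H\to H$ satisfy, with $\alpha,\beta>0$,

$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\qquad\langle Bx-By,x-y\rangle\ge\beta\|Bx-By\|^2.$$

The two solution sets are $I(A,R)=(A+R)^{-1}(0)$ and

$$EP=\{x:\Theta(x,y)+\varphi(y)-\varphi(x)+\langle Bx,y-x\rangle\ge0,\ \forall y\in H\}.$$

For arbitrary $\lambda,\mu>0$, set

$$T_1=S_\mu(I-\mu B),\qquad T_2=J_{R,\lambda}(I-\lambda A),\qquad T=T_2T_1,\qquad E=I-T.$$

**Lemma 2.1** *The mappings $S_\mu$ and $J_{R,\lambda}$ are single-valued and firmly nonexpansive on $H$. The sets $\operatorname{Fix}T_1=EP$ and $\operatorname{Fix}T_2=I(A,R)$ are closed and convex. If $x_n\rightharpoonup x$ and $x_n-T_ix_n\to0$, then $T_ix=x$.*

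*Proof* The first two assertions are standard [16, 17]. By Minty's theorem, $S_\mu=(I+\mu M)^{-1}$ for a maximal monotone $M$, and $M+B$ is also maximal monotone [17]. With $z_n=T_1x_n$, we have

$$\mu^{-1}(x_n-z_n)+Bz_n-Bx_n\in(M+B)z_n.$$

The left side tends to zero and $z_n\rightharpoonup x$. Hence $0\in(M+B)x$, that is, $T_1x=x$. The same argument applies to $T_2$. □

For nonzero $u,v$, let $d(u,v)=\big\|u/\|u\|-v/\|v\|\big\|$. This quantity is at most $2$ and satisfies the triangle inequality. Moreover,

$$d(u,v)\le\frac{2\|u-v\|}{\|u\|},\qquad\|u-v\|^2=(\|u\|-\|v\|)^2+\|u\|\|v\|\,d(u,v)^2.\tag{2.1}$$

**Lemma 2.2** *Let $u=x-x'$ and $v=T_2x-T_2x'$. Then*

$$\|v\|^2\le\|u\|^2-(1-a)\|u-v\|^2.\tag{2.2}$$

*If $v\ne0$, then also*

$$\frac{\|v\|}{\|u\|}\le1-\frac{1-a}{2}\,d(u,v)^2.\tag{2.3}$$

*The same inequalities hold for $T_1$, with $b$ in place of $a$.*

*Proof* For $g=Ax-Ax'$, inverse strong monotonicity gives $\|u-2\alpha g\|\le\|u\|$. By firm nonexpansiveness,

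$$\|v\|^2\le\langle u-\lambda g,v\rangle\le(1-a)\langle u,v\rangle+a\|u\|\|v\|.$$

Using $2\|u\|\|v\|\le\|u\|^2+\|v\|^2$ gives (2.2). Dividing by $\|u\|\|v\|$ instead gives (2.3). □

Thus a long step can expand an increment only by turning it, and a short step that turns it back must shorten it. The next lemma balances these effects.

**Lemma 2.3** *Let $a+b\le2$. Then $T_1$, $T_2$ and $T$ are $3$-Lipschitz, and $E$ is $4$-Lipschitz. For $x,x'\in H$, put*

$$u=x-x',\qquad v=T_1x-T_1x',\qquad w=Tx-Tx',\qquad e=u-w.$$

(i) *If $w\ne0$, then $\|w\|\le(1+2d(u,w)^{4/3})\|u\|$. In all cases,*

$$\langle e,u\rangle\ge-2\|u\|^{2/3}\|e\|^{4/3}.\tag{2.4}$$

(ii) *If $a+b<2$, then $\langle e,u\rangle\ge\frac{1-\kappa}{2}\|e\|^2$.*

(iii) *Suppose $(a,b)\ne(1,1)$. Put $\sigma=1/2$ if $a+b<2$, and $\sigma=1/4$ if $a+b=2$. Then, with $C$ depending only on $a$ and $b$,*

$$\|u-v\|\le C\|u\|^{1-\sigma}\|e\|^\sigma.$$

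*Proof* By (2.3), the two factors have Lipschitz constants $\max\{1,2b-1\}$ and $\max\{1,2a-1\}$. At most one of these exceeds $1$, and both are less than $3$. The remaining inequalities are homogeneous in $(u,v,w)$, so we normalize $\|u\|=1$.

(i) Let $w\ne0$, so that $v\neq0$. Write $d_1=d(u,v)$, $d_2=d(v,w)$ and $d=d(u,w)$. By (2.3),

$$\|w\|\le\Big(1-\frac{1-b}{2}d_1^2\Big)\Big(1-\frac{1-a}{2}d_2^2\Big),$$

and both factors are positive. Put $c=1-\min\{a,b\}\in[0,1)$, so that $\max\{a,b\}-1\le c$. Let $p=d_1$ if $b\le a$, and $p=d_2$ otherwise. The other one of $d_1,d_2$ is at most $p+d$. Hence

$$\|w\|\le\Big(1-\frac c2p^2\Big)\Big(1+\frac c2(p+d)^2\Big)\le1+cpd+\frac c2d^2-\frac{c^2}{4}p^4.\tag{2.5}$$

Maximizing over $p$ gives $cpd-c^2p^4/4\le\frac34c^{2/3}d^{4/3}$. Also $d^2/2\le d^{4/3}$, because $d\le2$. This proves the first claim.

If $\|w\|\le1$, then $\langle e,u\rangle\ge0$. Otherwise (2.1) gives $d\le\|e\|$, and $\langle e,u\rangle\ge1-\|w\|\ge-2\|e\|^{4/3}$.

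(ii) Two applications of (2.2) give

$$(1-b)\|u-v\|^2+(1-a)\|v-w\|^2\le1-\|w\|^2.\tag{2.6}$$

As in the proof of [6, Proposition 2.5], the left side equals

$$\frac{(1-a)(1-b)\|e\|^2+\|(1-b)(u-v)-(1-a)(v-w)\|^2}{2-a-b},$$

which is at least $-\kappa\|e\|^2$. The right side equals $2\langle e,u\rangle-\|e\|^2$.

(iii) Put $\delta=\|e\|$. We have $1-\|w\|^2\le2\delta$ and $\big|\|v-w\|^2-\|u-v\|^2\big|\le10\delta$. So (2.6) yields $(2-a-b)\|u-v\|^2\le12\delta$, which settles the case $a+b<2$.

Let $a+b=2$, so that $c>0$. Since $\|u-v\|\le4$, we may assume $\delta<1/2$. Then $\|w\|\ge1-\delta$ and $d\le2\delta$, and (2.5) gives $c^2p^4/4\le7\delta$. Therefore $d_1,d_2\le C\delta^{1/4}$. By (2.3),

$$\frac{1-\delta}{1+d_2^2}\le\|v\|\le1+d_1^2.$$

The claim follows from $\|u-v\|\le d_1+|\|v\|-1|$. □

**Lemma 2.4** *Let $a+b\le2$ and $h>0$. Then $I+hE$ is a bijection of $H$, and its inverse $Q_h$ has Lipschitz constant at most*

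$$\Lambda_h=1\big/\max\{1/5,\ 1-6h^{-1/3}\}.$$

*In particular, $\Lambda_h\le5$, and $\Lambda_h\to1$ as $h\to\infty$.*

*Proof* Keep the notation above, with $\|u\|=1$, and let $\delta=\|u+he\|=\|(1+h)u-hw\|$. We show that $\delta\ge1/\Lambda_h$. We may assume $\delta\le1$, so that $\|e\|\le2/h$. By (2.4),

$$\delta\ge\langle u+he,u\rangle\ge1-2h(2/h)^{4/3}\ge1-6h^{-1/3}.$$

Suppose that $\delta<1/5$. Then $\|w\|\ge1+(1-\delta)/h$, and (2.1) gives $d(u,w)\le2\delta/(1+h)\le1$. By Lemma 2.3(i), $(1-\delta)/h\le4\delta/(1+h)$. This forces $\delta\ge1/5$, a contradiction.

It remains to prove surjectivity, which is clear for $h=0$. Suppose that it holds for $h$, and let $0<h'-h<1/20$. The equation $x+h'Ex=\xi$ reads $x=Q_h(\xi-(h'-h)Ex)$, and the right side is a contraction in $x$. Finitely many such steps reach any given parameter. □

Our examples lie in $H=\mathbb C$, regarded as the real plane. Put

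$$r_a(\vartheta)=1-(1-a)(1-\cos\vartheta),\qquad K_a=\{re^{i\vartheta}:0<r\le r_a(\vartheta)\}.$$

**Lemma 2.5** *For any $z_1\in K_b$ and $z_2\in K_a$, there are data $\Theta,\varphi,R,A,B$ on $\mathbb C$ with $T_1x=z_1x$ and $T_2x=z_2x$.*

*Proof* Write $z_2=re^{i\vartheta}$ and $\zeta=1-a+ae^{i\vartheta}$. Define

$$Ax=\frac{1-e^{i\vartheta}}{2\alpha}\,x,\qquad Rx=\frac1\lambda\Big(\frac{\zeta}{z_2}-1\Big)x.$$

Then $A$ is $\alpha$-inverse strongly monotone and $I-\lambda A=\zeta I$. Since $\operatorname{Re}(\zeta/z_2)=r_a(\vartheta)/r\ge1$, the mapping $R$ is maximal monotone, and $T_2=z_2I$.

The same construction for $z_1$ gives $B$ and a monotone linear mapping $M$. Take $\varphi=0$ and $\Theta(x,y)=\langle Mx,y-x\rangle$. Conditions (H1)–(H4) are clear, and (H5) holds with $y=0$ for $|z|>|x|$. Finally, $S_\mu=(I+\mu M)^{-1}$. □

## 3 Main results

We call the data *admissible* when the following two conditions hold. Neither restricts $\lambda,\mu>0$.

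**Condition 3.1** $\Theta,\varphi,R,A,B$ are as in Section 2, and $\Omega=EP\cap I(A,R)\ne\emptyset$.

**Condition 3.2** $F$ is bounded and linear with $\langle Fx,x\rangle\ge\rho\|x\|^2$, the mapping $f$ is a $\tau$-contraction, $\gamma>0$, and $\gamma\tau<\rho$.

Then $G=F-\gamma f$ is $\eta$-strongly monotone and $L$-Lipschitz, where $\eta=\rho-\gamma\tau$ and $L=\|F\|+\gamma\tau$. Hence (1.1) has a unique solution $\tilde x$.

Suppose that $a+b\le2$ and $(a,b)\ne(1,1)$. If $\{x_n\}$ is bounded and $Ex_n\to0$, then Lemma 2.3(iii), with $x'=\tilde x$, gives $x_n-T_1x_n\to0$. Consequently $T_1x_n-T_2T_1x_n\to0$ as well. By Lemma 2.1, every weak cluster point of $\{x_n\}$ lies in $\Omega$. Thus $\operatorname{Fix}T=\Omega$, and

$$\{x_n\}\text{ bounded},\ Ex_n\to0\quad\Longrightarrow\quad\liminf_{n\to\infty}\langle G\tilde x,x_n-\tilde x\rangle\ge0.\tag{3.1}$$

We begin with the implicit scheme.

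**Algorithm 3.3** For small $t>0$, let $x_t$ solve

$$x_t=(I-tG)Tx_t.\tag{3.2}$$

**Remark 3.4** The interval $0<t<1/\eta$ used in [1] can be too long, even when $a,b<1$. In $\mathbb R^2$, take $A=I/\alpha$ and $\lambda=3\alpha/2$, and let $\Theta,\varphi,R,B$ vanish, so that $T=-I/2$. Let $F=\operatorname{diag}(1/2,3)$, $\gamma=1$ and $f\equiv(0,1)$. Then $1/\eta=2$, but the second coordinate of (3.2) has no solution at $t=1$. This does not affect convergence as $t\to0$.

**Theorem 3.5** *Let the data be admissible, with $a+b\le2$ and $(a,b)\ne(1,1)$. There is $t_0>0$, depending only on $\eta$ and $L$, such that (3.2) has exactly one solution for $0<t<t_0$. The net $\{x_t\}$ converges strongly to $\tilde x$ as $t\to0$. Moreover,*

$$\|x_t-T_1x_t\|+\|x_t-T_2x_t\|\le C\|G\tilde x\|\,t^\sigma,\tag{3.3}$$

*where $C=C(a,b,\eta,L)$, with $\sigma=1/2$ if $a+b<2$ and $\sigma=1/4$ if $a+b=2$.*

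*Proof* Put $\omega=\eta/L^2$. The mapping $I-\omega G$ has Lipschitz constant at most $\ell=(1-\eta^2/L^2)^{1/2}<1$. Let $h=\omega/t$ and substitute $\xi=x+hEx$, which is a bijective change of variable by Lemma 2.4. Equation (3.2) says that $hEx=-\omega GTx$. It is therefore equivalent to

$$\xi=W\xi,\qquad W=(I-\omega G)TQ_h+EQ_h.$$

Here $EQ_h=(I-Q_h)/h$ is $(6/h)$-Lipschitz, and $TQ_h=Q_h-EQ_h$. So $W$ has Lipschitz constant at most

$$\ell(\Lambda_h+6/h)+6/h.$$

This is at most $(1+\ell)/2$ for $t<t_0(\eta,L)$, which proves existence and uniqueness.

Since $Q_h\tilde x=\tilde x$, we have $W\tilde x=\tilde x-\omega G\tilde x$. Thus the fixed point $\xi_t$ of $W$ satisfies

$$\|x_t-\tilde x\|\le5\|\xi_t-\tilde x\|\le\frac{10\omega}{1-\ell}\|G\tilde x\|.$$

It follows that $\|Ex_t\|=t\|GTx_t\|\le Ct\|G\tilde x\|$. Lemma 2.3(iii) now gives the bound on $\|x_t-T_1x_t\|$. The inequality $\|x-T_2x\|\le\|Ex\|+3\|x-T_1x\|$ completes the proof of (3.3).

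Finally, apply (2.4) with $u=x_t-\tilde x$ and $e=-tGTx_t$. After division by $t$, it gives $\langle GTx_t,x_t-\tilde x\rangle\le O(t^{1/3})$. Since $\|Gx_t-GTx_t\|=O(t)$, strong monotonicity yields

$$\eta\|x_t-\tilde x\|^2\le O(t^{1/3})-\langle G\tilde x,x_t-\tilde x\rangle.$$

By (3.1), $x_t\to\tilde x$. □

By a *planar problem* we mean the data of Lemma 2.5 together with $F=I/2$, $\gamma=1$ and $f\equiv1/2$. These data are admissible, and $Gx=(x-1)/2$. The mapping $T$ is multiplication by $z=z_1z_2$, which can be any point of

$$K=\{z_1z_2:z_1\in K_b,\ z_2\in K_a\}.$$

Unless $z_1=z_2=1$, we have $\Omega=\{0\}$ and $\tilde x=0$.

**Theorem 3.6** (i) *If $a+b>2$ or $(a,b)=(1,1)$, there is a planar problem with $EP=I(A,R)=\{0\}$ and $T=I$. For every $t>0$, the only solution of (3.2) is then $x_t=1$.*

(ii) *For every pair $(a,b)$ in Theorem 3.5, the exponent $\sigma$ in (3.3) cannot be increased.*

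*Proof* For small $\vartheta>0$, put $q=1-\cos\vartheta$. Then

$$r_a(\vartheta)r_b(\vartheta)=1-(2-a-b)q+(1-a)(1-b)q^2.\tag{3.4}$$

Take $z_1=r_b(\vartheta)e^{i\vartheta}$.

In case (i), the product (3.4) is at least $1$, so $z_2=1/z_1$ belongs to $K_a$. Neither multiplier equals $1$, and (3.2) reduces to $Gx_t=0$.

In case (ii), take $z_2=r_a(\vartheta)e^{-i\vartheta}$. Then $z\in(0,1)$ is given by (3.4). Set $t=2(1-z)$, which has exact order $\vartheta^{1/\sigma}$ as $\vartheta\to0$. Solving (3.2) gives $x_t=1/(1+z)\ge1/2$. Hence

$$|x_t-T_1x_t|\ge\tfrac12\sin\vartheta\ge c\,t^\sigma$$

for some $c=c(a,b)>0$. In all these examples, $\eta=L=|G\tilde x|=1/2$. □

We turn to explicit schemes. An *$s$-stage formula* $\Phi$ computes a point from finitely many inputs by a fixed finite list of operations. Each operation either forms an affine combination of available points, with fixed real coefficients, or applies $T$ to an available point. The mapping $T$ is applied at most $s$ times. The coefficients may depend on $a$ and $b$, but not on $T$.

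**Algorithm 3.7** Given a formula $\Phi$ with $m+1$ inputs and points $x_0,\dots,x_m$, set

$$x_{n+1}=(I-\alpha_nG)\Phi(x_n,\dots,x_{n-m}),\quad n\ge m,\tag{3.5}$$

where the parameters satisfy

(C1) $\alpha_n\in[0,1]$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.

Scheme (1.3) is the case $m=0$, $\Phi=T$. The definition also covers relaxation, extragradient and explicit Runge–Kutta steps for $E$, and inertial terms with constant coefficients. Both lower bounds below rest on the shape of $K$ near $1$.

**Lemma 3.8** *Let $a+b\le2$ and $\max\{a,b\}>1$. Let $\Pi$ be holomorphic and nonconstant near $1$, with $\Pi(1)=1$ and $|\Pi|\le1$ at the points of $K$ near $1$. Write*

$$\log\Pi(e^w)=c_1w+\tfrac12c_2w^2+O(|w|^3).$$

*Then $c_1>0$, $a+b<2$ and $\kappa c_1\le\operatorname{Re}c_2$.*

*Proof* The set $K$ is symmetric in $a$ and $b$, so assume $a>1>b$. Since $r_a\ge1$ and $1\in K_b$, the set $K$ contains $\{0<|z|\le1\}$. Thus $\log\Pi(e^w)$ has nonpositive real part for small $w$ with $\operatorname{Re}w\le0$. A monomial of degree at least two takes every argument on this half-plane. So the leading term must be linear, and its coefficient $c_1$ must be positive.

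Fix $k\in\mathbb R$. For small $\vartheta$, take

$$z_1=r_b(k\vartheta)e^{-ik\vartheta},\qquad z_2=r_a((1+k)\vartheta)e^{i(1+k)\vartheta}.$$

Their product $z\in K$ satisfies

$$\log z=i\vartheta+\tfrac12\psi(k)\vartheta^2+O(\vartheta^4),\tag{3.6}$$

where

$$\psi(k)=(a-1)(1+k)^2-(1-b)k^2=(a-1)(1+2k)-(2-a-b)k^2.$$

Therefore

$$0\ge\log|\Pi(z)|=\tfrac12\big(c_1\psi(k)-\operatorname{Re}c_2\big)\vartheta^2+O(|\vartheta|^3).$$

So $c_1\psi(k)\le\operatorname{Re}c_2$ for every $k$. If $a+b=2$, then $\psi$ is unbounded above, which is impossible. If $a+b<2$, then $\max\psi=\kappa$. □

**Remark 3.9** Along (3.6), $\operatorname{Re}(1-z)/|1-z|^2\to(1-\psi(k))/2$. Hence $T$ need not be pseudocontractive when $\kappa>1$. On the line $a+b=2$, away from $(1,1)$, no inequality $\langle e,u\rangle\ge-C\|e\|^2$ holds for all data.

**Theorem 3.10** *Let $a+b\ge2$, and let $\Phi$ be a formula with any numbers of stages and inputs. There is a planar problem such that, for every sequence satisfying (C1), the scheme (3.5) fails to converge to $\tilde x$ from some initial points.*

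*Proof* If $a+b>2$ or $(a,b)=(1,1)$, use Theorem 3.6(i). The constant sequence $1$ then satisfies (3.5), whereas $\tilde x=0$. So assume that $a+b=2$ and $\max\{a,b\}>1$.

On a planar problem,

$$\Phi(x_n,\dots,x_{n-m})=\sum_{j=0}^mP_j(z)x_{n-j},$$

where the $P_j$ are polynomials and $\sum_jP_j(1)=1$. If $\sum_jP_j\equiv1$, take $z=1/2$. The constant sequence $1$ is again a trajectory. We may therefore assume $\sum_jP_j\not\equiv1$. After deleting vanishing terms, we may also assume $P_m\not\equiv0$. Put

$$\chi(\zeta,z)=\zeta^{m+1}-\sum_{j=0}^mP_j(z)\zeta^{m-j}.$$

We claim that $\chi(\cdot,z)$ has a root of modulus greater than $1$ for some $z\in K$. Suppose not. Choose a disc $U$ about $1$ whose closure contains no root of $\chi(\cdot,1)$ other than $1$. For $z$ near $1$, let $\Pi(z)$ be the product of the roots in $U$, counted with multiplicity. By the argument principle, $\Pi$ is holomorphic. Also $\Pi(1)=1$, and $|\Pi|\le1$ on $K$ near $1$. Lemma 3.8 forces $\Pi\equiv1$.

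Consequently, all the roots in $U$ have modulus $1$ when $z$ is near $1$ and $|z|<1$. Away from finitely many values of $z$, the roots are locally holomorphic. By the open mapping theorem, such a local branch is a constant $\zeta_0\in U$. Then $\chi(\zeta_0,\cdot)\equiv0$, and the choice of $U$ gives $\zeta_0=1$. This says that $\sum_jP_j\equiv1$, a contradiction. The claim follows.

The set $K$ is invariant under multiplication by numbers in $(0,1]$. Shrinking the point $z$ of the claim slightly, we can also arrange that $P_m(z)\ne0$. The differences of two trajectories of (3.5) are exactly the solutions of

$$\delta_{n+1}=(1-\alpha_n/2)\sum_{j=0}^mP_j(z)\delta_{n-j}.\tag{3.7}$$

We use Perron's second theorem [18, Section 8.2]. It states that if the coefficients of a linear recurrence converge and the last one never vanishes, then, for each root $\zeta$ of the limiting characteristic polynomial, some solution satisfies $\limsup|\delta_n|^{1/n}=|\zeta|$. Hence (3.7) has an unbounded solution, and some trajectory of (3.5) is unbounded. □

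Inside the triangle, the same obstruction bounds the number of stages from below.

**Theorem 3.11** *Let $a+b<2$, and let $\Phi$ be an $s$-stage formula with one input. Suppose that, for some sequence satisfying (C1), the scheme (3.5) converges to $\tilde x$ for every planar problem and every initial point. Then $s>\kappa$.*

*Proof* On planar problems, $\Phi x=P(z)x$, where $P(z)=\sum_{j=0}^sp_jz^j$ has real coefficients and $P(1)=1$. As in the preceding proof, $P$ is nonconstant. In particular $s\ge1$, so we may assume $\kappa>0$, that is, $\max\{a,b\}>1$. By (3.7) with $m=0$, we have $|P|\le1$ on $K$, and hence on the unit circle.

Put $M_1=\sum_jjp_j$ and $M_2=\sum_jj^2p_j$. The function

$$g(\vartheta)=\frac{1-\operatorname{Re}P(e^{i\vartheta})}{1-\cos\vartheta}=\sum_{j=1}^sp_j\big|1+e^{i\vartheta}+\dots+e^{i(j-1)\vartheta}\big|^2$$

is a nonnegative trigonometric polynomial of degree at most $s-1$. Its mean is $M_1$, and $g(0)=M_2$. By the Fejér–Riesz theorem, $g(\vartheta)=|\sum_{j=0}^{s-1}q_je^{ij\vartheta}|^2$ for some $q_j\in\mathbb C$. This gives Fejér's inequality

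$$M_2=\Big|\sum_jq_j\Big|^2\le s\sum_j|q_j|^2=sM_1.$$

Apply Lemma 3.8 to $\Pi=P$, for which $c_1=M_1$ and $c_2=M_2-M_1^2$. We obtain $M_1>0$ and $\kappa\le s-M_1<s$. □

To show that this bound is nearly attained, we approximate $Q_h$ recursively.

**Lemma 3.12** *For every $\varepsilon>0$ there is $C_\varepsilon$ with the following property. Given $h_0\ge1$, there are $h\in[h_0,C_\varepsilon h_0]$ and a two-input formula $\Psi_h$, with at most $C_\varepsilon h_0^{1+\varepsilon}$ stages, such that*

$$\|\Psi_h(x,y)-Q_hx\|\le\tfrac12\|y-Q_hx\|,\quad\forall x,y\in H,\tag{3.8}$$

*for all data with $a+b\le2$.*

*Proof* Let $N(h)$ be the least number of stages of a formula satisfying (3.8) for all such data. For $h\le1/8$, the formula $x-hEy$ shows that $N(h)\le1$.

Suppose that $N(h)<\infty$, and let $M>1$ satisfy $k:=(1-1/M)\Lambda_h<1$. The point $y^*=Q_{Mh}x$ satisfies

$$y^*=Q_h\big(x/M+(1-1/M)y^*\big).$$

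Given $y$, put $\xi=x/M+(1-1/M)y$. Then

$$\|Q_h\xi-y^*\|\le k\|y-y^*\|,\qquad\|Q_h\xi-y\|\le2\|y-y^*\|.$$

Starting from $y$, apply $\Psi_h(\xi,\cdot)$ a total of $j$ times. The result $y^+$ satisfies

$$\|y^+-y^*\|\le(k+2^{1-j})\|y-y^*\|.\tag{3.9}$$

If $M\le20/19$, then $k\le1/4$, and $j=3$ gives $N(Mh)\le3N(h)$. Thus $N(h)$ is finite for every $h$.

Now fix an integer $M\ge2$ with $3\lceil\log_2(8M)\rceil\le M^\varepsilon$. Choose $h_*\ge1$ so that $\Lambda_h\le1+1/(2M)$ for all $h\ge h_*$. For these $h$ we have $k\le1-1/(2M)$. With $j=\lceil\log_2(8M)\rceil$, the factor in (3.9) is at most $1-1/(4M)$. Repeating the step $y\mapsto y^+$ a total of $3M$ times multiplies the error by at most $e^{-3/4}<1/2$. Therefore

$$N(Mh)\le M^{1+\varepsilon}N(h),\quad h\ge h_*.$$

Take $h=h_*M^n$, where $n\ge0$ is least with $h\ge h_0$. Then $M^n\le Mh_0$ and $N(h)\le N(h_*)M^{n(1+\varepsilon)}$, as required. □

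**Theorem 3.13** *Let $a+b<2$ and $\varepsilon>0$. There is a one-input formula $\Phi$ with at most $C_\varepsilon(1+\kappa)^{1+\varepsilon}$ stages such that (3.5) converges strongly to $\tilde x$ for all admissible data, every initial point and every sequence satisfying (C1). The constant $C_\varepsilon$ depends only on $\varepsilon$.*

*Proof* Apply Lemma 3.12 with $\varepsilon/2$ and $h_0=1+\kappa$. Let $j$ be the least integer with $(1+4h)2^{-j}\le1/3$. Given $x$, obtain $y$ by applying $\Psi_h(x,\cdot)$ a total of $j$ times, starting from $x$. Define

$$\Phi x=x-Ey.$$

This last step follows the extragradient correction of Solodov and Svaiter [19]. Since $j=O(\log(2+h))$, the number of stages is as stated.

Put $D=\|x-Q_hx\|=h\|EQ_hx\|$. Since $\|y-Q_hx\|\le2^{-j}D$, we have $\|y+hEy-x\|\le D/3$ and $h\|Ey\|\ge2D/3$. Hence

$$\|y+hEy-x\|\le\tfrac h2\|Ey\|.\tag{3.10}$$

Together with Lemma 2.3(ii), this gives

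$$\langle Ey,x-\tilde x\rangle=\langle Ey,x-y\rangle+\langle Ey,y-\tilde x\rangle\ge\frac{h+1-\kappa}{2}\|Ey\|^2\ge\|Ey\|^2.$$

Also, (3.10) gives $\|x-y\|\le\frac32h\|Ey\|$. We conclude that

$$\|\Phi x-\tilde x\|^2\le\|x-\tilde x\|^2-\|x-\Phi x\|^2,\qquad\|Ex\|\le(1+6h)\|x-\Phi x\|.\tag{3.11}$$

The rest is a familiar argument for quasi-nonexpansive mappings; compare [20]. For large $n$, the mapping $I-\alpha_nG$ is $(1-\eta\alpha_n/2)$-Lipschitz, so

$$\|x_{n+1}-\tilde x\|\le(1-\eta\alpha_n/2)\|x_n-\tilde x\|+\alpha_n\|G\tilde x\|.$$

Thus $\{x_n\}$ is bounded. Put $y_n=\Phi x_n$ and $\Delta_n=\|x_n-\tilde x\|^2$. By (3.11),

$$\Delta_{n+1}\le\Delta_n-\|x_n-y_n\|^2-2\alpha_n\langle Gy_n,y_n-\tilde x\rangle+C\alpha_n^2.\tag{3.12}$$

Fix $\delta>0$. We claim that $\Delta_{n+1}\le\Delta_n-\eta\delta\alpha_n$ for all large $n$ with $\Delta_n\ge\delta$. Otherwise, along a subsequence, $\Delta_n\ge\delta$ and

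$$\|x_n-y_n\|^2+2\alpha_n\langle Gy_n,y_n-\tilde x\rangle<\eta\delta\alpha_n+C\alpha_n^2.$$

Along this subsequence, $\alpha_n>0$, $x_n-y_n\to0$ and $\limsup\langle Gy_n,y_n-\tilde x\rangle\le\eta\delta/2$. But (3.11) gives $Ex_n\to0$, so strong monotonicity and (3.1) yield $\liminf\langle Gy_n,y_n-\tilde x\rangle\ge\eta\delta$. This contradiction proves the claim.

Since $\sum_n\alpha_n=\infty$, the claim shows that $\Delta_n<\delta$ infinitely often. By (3.12), we always have $\Delta_{n+1}\le\Delta_n+O(\alpha_n)$. Combining this with the claim gives $\limsup\Delta_n\le\delta$. As $\delta$ is arbitrary, $x_n\to\tilde x$. □

**Remark 3.14** Assume also that $\alpha_n/\alpha_{n+1}\to1$, as in [1]. Under this condition and (C1), the iteration $x_{n+1}=(I-\alpha_nG)Vx_n$ converges strongly to $\tilde x$ for every nonexpansive $V$ with $\operatorname{Fix}V=\Omega$ [4].

If $a+b<2$ and $\kappa<1$, then $V=I-(1-\kappa)E$ is such a mapping, by Lemma 2.3(ii). So Theorem 3.11 is exact for $s=1$. This region is precisely $a,b<2$, $(2-a)(2-b)>1$, and no fixed relaxation of $T$ goes beyond it.

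If $a,b\le1$ and $(a,b)\ne(1,1)$, then $V=T$. If $a>1$, then $1-2a\in K$ has modulus greater than $1$, so (1.3) has unbounded trajectories. The same holds if $b>1$. With Theorem 3.10, this proves the first two rows of the table in Section 1.

**Remark 3.15** Theorems 3.10 and 3.11 concern formulas that use $T$ as a whole and do not change with $n$. They do not apply to methods that alter $\lambda$ or $\mu$, or that relax $T_1$ and $T_2$ separately. We do not know whether $O(1+\kappa)$ stages suffice in Theorem 3.13.

## References

1. Yao, Y, Kang, JI, Cho, YJ, Liou, YC: Composite schemes for variational inequalities over equilibrium problems and variational inclusions. J. Inequal. Appl. **2013**, 414 (2013)
2. Browder, FE: Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces. Arch. Ration. Mech. Anal. **24**, 82-90 (1967)
3. Yamada, I: The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, pp. 473-504. North-Holland, Amsterdam (2001)
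4. Xu, HK, Kim, TH: Convergence of hybrid steepest-descent methods for variational inequalities. J. Optim. Theory Appl. **119**, 185-201 (2003)
5. Marino, G, Xu, HK: A general iterative method for nonexpansive mappings in Hilbert spaces. J. Math. Anal. Appl. **318**, 43-52 (2006)
6. Bartz, S, Dao, MN, Phan, HM: Conical averagedness and convergence analysis of fixed point algorithms. arXiv:1910.14185
7. Giselsson, P, Moursi, WM: On compositions of special cases of Lipschitz continuous operators. arXiv:1912.13165
8. Cegielski, A: Strict pseudocontractions and demicontractions, their properties, and applications. Numer. Algorithms **95** (2024)
9. Sulaver, E: Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations. arXiv:2612.09454
10. Bauschke, HH, Moursi, WM, Wang, X: Generalized monotone operators and their averaged resolvents. Math. Program. **189**, 55-74 (2021)
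11. Gorbunov, E, Taylor, A, Horváth, S, Gidel, G: Convergence of proximal point and extragradient-based methods beyond monotonicity: the case of negative comonotonicity. arXiv:2210.13831
12. Alacaoglu, A, Kim, D, Wright, SJ: Revisiting inexact fixed-point iterations for min-max problems: stochasticity and structured nonconvexity. arXiv:2402.05071
13. Ryu, EK, Hannah, R, Yin, W: Scaled relative graphs: nonexpansive operators via 2D Euclidean geometry. Math. Program. **194**, 569-619 (2022)
14. Huang, X, Ryu, EK, Yin, W: Tight coefficients of averaged operators via scaled relative graph. J. Math. Anal. Appl. **490**, 124211 (2020)
15. Chaffey, T, Forni, F, Sepulchre, R: Graphical nonlinear system analysis. IEEE Trans. Autom. Control **68**, 6067-6081 (2023)
16. Peng, JW, Yao, JC: A new hybrid-extragradient method for generalized mixed equilibrium problems, fixed point problems and variational inequality problems. Taiwan. J. Math. **12**, 1401-1432 (2008)
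17. Bauschke, HH, Combettes, PL: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
18. Elaydi, S: An Introduction to Difference Equations, 3rd edn. Springer, New York (2005)
19. Solodov, MV, Svaiter, BF: A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. Set-Valued Anal. **7**, 323-345 (1999)
20. Maingé, PE: The viscosity approximation process for quasi-nonexpansive mappings in Hilbert spaces. Comput. Math. Appl. **59**, 74-79 (2010)
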